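# Growth and Bias Thresholds for an Adaptive Stochastic Quasigradient Procedure

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the convex stochastic program

$$\min F(x)=Ef(x,\omega),\qquad x\in X\subset R^n, \tag{1.1}$$

and the stochastic quasigradient (SQG) method

$$x^{s+1}=\pi_X(x^s-\rho_s\xi^s), \tag{1.2}$$

where $\pi_X$ is the projection on $X$ and $\xi^s$ estimates a subgradient of $F$ at $x^s$. The stepsize follows the on-line rule of Mirzoakhmedov and Uryasev [1], [2]:

$$\rho_{s+1}=\rho_s\,a^{\langle \xi^{s+1},\,x^s-x^{s+1}\rangle-\delta\rho_s},\qquad a>1,\quad \delta>0. \tag{1.3}$$

Theorem 2 of [1] assumes that $X$ is compact with diameter $C_1$, that $\|\xi^s\|\le C_2$, and that

$$\delta>C_2\limsup_s \operatorname{dist}(\xi^s,\partial F(x^s)). \tag{1.4}$$

It concludes that the averages $\bar x^s=\sum_{j\le s}\rho_jx^j/\sum_{j\le s}\rho_j$ are asymptotically optimal to within $\bar bC_1$, where $\bar b$ bounds the limiting bias. (Condition (1.4) is printed with $C_1$ in place of $C_2$. The proof needs $C_2$, and Problem 2 below shows that this correction is necessary.)

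Stepsize control by consecutive directions goes back to Kesten [3]. Ruszczyński and Syski [4] proved almost sure (a.s.) convergence under persistent noise for a rule related to (1.3), with safeguards on the step. The idea is now called hypergradient descent [5]. Its recent theory treats smooth deterministic problems [6], and smooth stochastic problems with large batches or variance reduction [7].

For rapidly growing objectives, programmed steps can diverge even on a quartic polynomial. Known remedies change the iteration, by scaling with a second sample [8], proximal or truncated models [9], clipping [10], or confinement to a ball containing a solution [11]. Some of these methods allow arbitrary growth.

We leave (1.2)–(1.3) unchanged and ask how much growth and bias it tolerates. We prove three results.

- **Unbounded problems.** Suppose that the solution set is nonempty and bounded, and that the subgradients are $O(a^{\theta F})$ with $\theta<1$. Suppose that the noise is unbiased, has a variance that may grow (polynomially, for example), and satisfies a moment comparison condition. Then the iterates themselves converge a.s., for every $\delta$, $\rho_0$ and $x^0$.
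- **Biased, heavy-tailed observations.** For compact $X$, a bounded noise moment of any order $p>1$ suffices. Condition (1.4) can be weakened to $\delta>\bar b\bar m$, where $\bar m$ is the limiting mean length of $\xi^s$. The bound $\bar bC_1$ then holds for the iterates as well as the averages.
- **Sharpness.** The first result fails at $\theta=1$, and the second at $\delta=\bar b\bar m$.

To our knowledge, neither convergence of (1.2)–(1.3) on unbounded sets under such growth nor either threshold was known. We make no claim about rates.

Section 2 fixes the setting, and Section 3 proves the convergence theorems. Section 4 checks their conditions for common sampling schemes. Section 5 constructs the problems that establish sharpness.

## 2 Algorithm Description

Throughout, $X$ is closed and convex, and $F$ is finite and convex on an open convex set containing $X$. The solution set $X^*$ is nonempty and bounded, and $F^*$ is the optimal value. The point $x^0\in X$ and the step $\rho_0>0$ are arbitrary.

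Let $(B_s)$ be a filtration such that $\xi^s$ is $B_{s+1}$-measurable. Then $x^s$ and $\rho_{s-1}$ are $B_s$-measurable. We write $E_s$ and $P_s$ for conditioning on $B_s$. At iteration $s$ we put $[Z]_q=(E_s\|Z\|^q)^{1/q}$. The observation has the form

$$\xi^s=g^s+b^s+\zeta^s,\qquad g^s\in\partial F(x^s),\quad E_s\zeta^s=0,$$

where $g^s$ and the bias $b^s$ are $B_s$-measurable. Put

$$\Delta_s=x^s-x^{s+1},\qquad d^s=\Delta_s/\rho_s,$$

so that $\|d^s\|\le\|\xi^s\|$.

The mechanism is easiest to see with exact subgradients. The convexity estimate used in [1] shows that $\rho_sa^{F(x^s)}$ cannot increase. The displacement is therefore at most a constant times $\|g^s\|a^{-F(x^s)}$, which suggests the critical exponent $\theta=1$. With noise, this product can increase by an arbitrarily large factor, and $\rho_s$ depends exponentially on the direction it multiplies. Most of the analysis deals with these two effects.

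We use three classical facts. By localization, conditional integrability is enough for each.

**(F1)** (Robbins and Siegmund [12].) Let $z_s,\alpha_s,\alpha_s',\psi_s$ be finite, nonnegative and $B_s$-measurable, with
$$E_sz_{s+1}\le(1+\alpha_s)z_s+\alpha'_s-\psi_s .$$
Then a.s. on $\{\sum(\alpha_s+\alpha_s')<\infty\}$, the sequence $z_s$ has a finite limit and $\sum\psi_s<\infty$.

If $E_sz_{s+1}$ is always finite, the inequality need only hold for all large $s$ on the event considered, since violations can be added to $\alpha'_s$. Also, (F1) shows that $\sum E_sJ_s<\infty$ implies $\sum J_s<\infty$ for nonnegative $B_{s+1}$-measurable $J_s$.

**(F2)** (Lévy; see [13].) Up to a null set, events $A_s\in B_{s+1}$ occur infinitely often exactly when $\sum P_s(A_s)=\infty$.

**(F3)** (Chow; see [13].) If $M_s$ is $B_{s+1}$-measurable, $E_sM_s=0$ and $1\le p\le2$, then $\sum M_s$ converges a.s. on $\{\sum E_s|M_s|^p<\infty\}$.

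## 3 Convergence Analysis

Call $\sigma:X\to[1,\infty)$ *moderate* if $\ln\sigma$ is Lipschitz and $\sigma^Na^{-F}$ is bounded on $X$ for every $N$. Since $X^*$ is nonempty and bounded, convexity gives

$$1+\|x\|\le C(1+F(x)-F^*),\qquad x\in X.$$

Hence $C(1+\|x\|)^k$ is moderate for all $C\ge1$ and $k\ge0$. Products of moderate functions are moderate.

**Theorem 1.** *Let $b^s=0$. Suppose that for some constants $C_0$, $K$, $0\le\theta<1$ and some moderate $\sigma$, a.s. at every iteration,*

$$\|g^s\|\le C_0\,a^{\theta F(x^s)}, \tag{3.1}$$

$$[\zeta^s]_2\le\sigma(x^s), \tag{3.2}$$

$$[\langle\zeta^s,d^{s-1}\rangle]_2\le K\big(1+[\langle\zeta^s,d^{s-1}\rangle]_1\big)\qquad(s\ge1). \tag{3.3}$$

*Then for every $\delta>0$, almost surely, $\rho_s\to0$, $\sum\rho_s=\infty$, and $x^s$ converges to a point of $X^*$.*

**Corollary.** *Let $\xi^s=f_x(x^s,\omega^s)$ with independent samples $\omega^s$. Under the standing assumptions, the conclusion of Theorem 1 holds for all $a>1$ and $\delta>0$ in each of the following cases:*

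*(1) $f(\cdot,\omega)$ is a polynomial of bounded degree with square-integrable coefficients;*

*(2) $\omega$ takes finitely many values, each $f(\cdot,\omega)$ is convex, and the measurable subgradient selections $f_x(\cdot,\omega)$ grow at most polynomially.*

**Theorem 2.** *Let $X$ be compact with diameter $C_1$, and let $[\zeta^s]_p\le\sigma$ a.s. for constants $p>1$ and $\sigma$. Put*

$$\bar b=\limsup_s\|b^s\|,\qquad \bar m=\limsup_s E_s\|\xi^s\|,$$

*and suppose that $\bar b<\infty$ a.s. Then a.s. on the event $\{\bar b\bar m<\delta\}$ we have $\rho_s\to0$, $\sum\rho_s=\infty$ and*

$$\limsup_s F(\bar x^s)\le\limsup_s F(x^s)\le F^*+\bar bC_1. \tag{3.4}$$

*If $b^s=0$ for all $s$, then $x^s$ converges a.s. to a point of $X^*$.*

Theorem 2 contains the theorem of [1]. To see this, take for $g^s$ the point of $\partial F(x^s)$ nearest to $E_s\xi^s$. This does not increase the bias, and Jensen's inequality gives $\|b^s\|\le E_s\operatorname{dist}(\xi^s,\partial F(x^s))$. Apply martingale convergence to the bounded variables $\sup_{j\ge N}\operatorname{dist}(\xi^j,\partial F(x^j))$ and let $N\to\infty$. It follows that $\bar b$ is at most the upper limit in (1.4). Since $\bar m\le C_2$, condition (1.4) implies $\bar b\bar m<\delta$.

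We prove the two theorems together.

**Reductions.** Multiply $F$ and $\xi^s$ by $\ln a$, divide $\rho_s$ by $\ln a$, and multiply $\delta$ by $(\ln a)^2$. The iterates do not change, so we may take $a=e$. After translations we may assume $0\in X^*$ and $F^*=0$.

In Theorem 1 put $p=2$. In Theorem 2 we may assume $p\le2$ and $\sigma\ge1$, and (3.1) holds with $\theta=0$.

For $\beta\ge0$ and $\gamma>0$ let

$$D_s=\{\|b^s\|\le\beta,\ \ \beta E_s\|\xi^s\|\le\delta-2\gamma\}\in B_s,$$

and let $\Omega_0$ be the event that $D_s$ occurs for all large $s$. In Theorem 1 take $\beta=0$ and $\gamma=\delta/2$, so that every $D_s$ is certain. In Theorem 2 the event $\{\bar b\bar m<\delta\}$ is covered by the events $\Omega_0$ with rational $\beta,\gamma$. We therefore fix $\beta,\gamma$ and work on $\Omega_0$.

Below, $c$ and $C$ denote positive deterministic constants that may change from line to line.

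**Notation and basic estimates.** For $s\ge1$ put

$$Y_s=\langle\zeta^s,\Delta_{s-1}\rangle,\qquad r_s=\rho_se^{-Y_s},\qquad w_s=\rho_{s-1}\exp\{F(x^{s-1})+\beta\|\Delta_{s-1}\|-\delta\rho_{s-1}\}.$$

Both $r_s$ and $w_s$ are $B_s$-measurable. Replacing an adaptive step by a predictable surrogate such as $r_s$ is a familiar device; see [14]. Since $\langle g^s,\Delta_{s-1}\rangle\le F(x^{s-1})-F(x^s)$, on $D_s$ we have

$$r_se^{F(x^s)}\le w_s,\qquad \ln w_{s+1}\le\ln w_s+Y_s+\rho_s(\beta\|\xi^s\|-\delta). \tag{3.5}$$

Further, put

$$S_s=\sigma(x^s)(1+\|x^s\|),\quad G_s=1+\|g^s\|,\quad u_s=r_sS_s(1+\|\xi^s\|),\quad v_s=S_s\|\Delta_{s-1}\|.$$

Then $[Y_s]_p\le v_s$, and $[1+\|\xi^s\|]_p\le CG_sS_s$ on $D_s$. Because $\sigma(x)(1+\|x\|)$ is moderate,

$$S_{s+1}\le S_se^{C\|\Delta_s\|},\qquad S_s^N\le C_{N,t}\,e^{tF(x^s)}\quad\text{for all } N,t>0. \tag{3.6}$$

Choose $t_0>0$ such that the ball $\|y\|\le t_0$ lies in the open domain of $F$. The subgradient inequality at $y=t_0g^s/\|g^s\|$ (or at $y=0$ if $g^s=0$) gives a constant $c_0>0$ with

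$$\langle g^s,x^s\rangle\ge t_0G_s-c_0. \tag{3.7}$$

Finally, set

$$\kappa=\frac{\gamma}{c_0+\beta},\qquad \nu=\frac{1-\theta}2,\qquad\lambda=(1-\nu)(p-1),\qquad V_s=\ln w_s+\kappa\frac{\|x^s\|^2}{1+\|x^s\|^2}.$$

The bounded second term of $V_s$ supplies a negative drift that grows with $G_s$. This is what allows every $\theta<1$.

**Lemma 1.** *There is a constant $L\ge1$ with the following property. For each $\ell\in(0,1]$ there is $\varepsilon_\ell>0$ such that $U_s=\ell e^{\lambda V_s}+Lv_s^p$ satisfies*

$$E_s\min(U_{s+1},1)\le U_s-v_s^p-E_su_s^p\quad\text{on } D_s\cap\{U_s\le1,\ r_s\le\varepsilon_\ell\}. \tag{3.8}$$

**Proof.** We work on $D_s\cap\{U_s\le1\}$. The constants $c,C$ do not depend on $\ell$ or $L$.

1. Let $q_s=(1+\|x^s\|^2)^{-2}$, so that $S_s^{-4}\le q_s\le1$. Put

$$Z_s=\beta\|\xi^s\|-\delta-2\kappa q_s\langle\xi^s,x^s\rangle .$$

Using (3.5), concavity of $t/(1+t)$ and $\|x^{s+1}\|\le\|x^s-\rho_s\xi^s\|$, we obtain

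$$V_{s+1}-V_s\le Y_s+\rho_sZ_s+\kappa\rho_s^2\|\xi^s\|^2. \tag{3.9}$$

Since $q_s\|x^s\|\le1$, we have $r_s|Z_s|\le Cu_s$. By (3.7),

$$E_sZ_s\le-2\gamma+2\kappa(c_0+\beta)-2\kappa t_0q_sG_s=-2\kappa t_0q_sG_s .$$

Thus, with $\Lambda_s=Y_s+r_sZ_s$ and $A_s=r_sG_sS_s^{-4}$,

$$E_s\Lambda_s\le-cA_s,\qquad|\Lambda_s|\le C(|Y_s|+u_s). \tag{3.10}$$

2. By (3.1) and (3.5),

$$r_sG_s\le Cr_s^\nu\big(w_se^{-F(x^s)}\big)^{1-\nu}e^{\theta F(x^s)}=Cr_s^\nu w_s^{1-\nu}e^{-\nu F(x^s)} .$$

Together with (3.6), this gives

$$E_su_s^p\le C(r_sG_sS_s^2)^p=CA_sS_s^{2p+4}(r_sG_s)^{p-1}\le Cr_s^{\nu(p-1)}w_s^\lambda A_s. \tag{3.11}$$

3. Put $J_s=|Y_s|^p+u_s^p$ and $\Pi_s=\ell e^{\lambda V_s}$. Note that $\ell w_s^\lambda\le\Pi_s\le1$. We claim that for some constant $C_3$,

$$\min(U_{s+1},1)\le\Pi_s+\lambda\Pi_s\Lambda_s+C_3J_s+C_3Lu_s^p. \tag{3.12}$$

Suppose first that $J_s\le1$. Then $|\rho_s-r_s|\le2r_s|Y_s|$ and $Y_s^2+u_s^2\le J_s$. Hence (3.9) yields $V_{s+1}-V_s\le\Lambda_s+CJ_s$. The right side is bounded and $\Lambda_s^2\le CJ_s$, so

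$$\Pi_{s+1}\le\Pi_s(1+\lambda\Lambda_s+CJ_s).$$

Also $S_s\|\Delta_s\|\le eu_s\le e$, so $v_{s+1}\le Cu_s$ by (3.6). This proves (3.12) in the first case.

If $J_s>1$, then $|\Lambda_s|\le CJ_s$. The right side of (3.12) is then at least 1 once $C_3$ is large enough.

4. Take $L=C_3+1$ and apply $E_s$ to (3.12). By (3.10) and $E_s|Y_s|^p\le v_s^p$,

$$E_s\min(U_{s+1},1)\le U_s-v_s^p-c\ell w_s^\lambda A_s+C_3(1+L)E_su_s^p .$$

By (3.11), the last two terms sum to at most $-E_su_s^p$ when $r_s$ is below a suitable $\varepsilon_\ell$. ∎

The next lemma excludes runs in which favorable noise sustains large steps forever. It is a supermartingale variant of a theorem of Gundy [15], and we give a direct proof.

**Lemma 2.** *Let $Q_s$ be $B_s$-measurable and $\chi_s=Q_{s+1}-Q_s$. Suppose that $E_s\chi_s=-m_s\le0$ and $[\chi_s]_2\le K'[\chi_s]_1<\infty$ for a constant $K'\ge1$. Then a.s. on $\{\inf Q_s>-\infty\}$, the sequence $Q_s$ has a finite limit and $\sum m_s<\infty$.*

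**Proof.** After adding an integer to $Q_s$, it suffices to work on the event that $Q_s\ge1$ for all $s$. On this event $\alpha_s=P_s(Q_{s+1}<0)$ is summable by (F2).

Consider an index with $Q_s\ge1$ and $4K'\sqrt{\alpha_s}\le1$. Put $T=\chi_s/Q_s$ and $t=[T]_2$. Since $E_sT\le0$,

$$t\le K'[T]_1\le2K'E_sT^-\le2K'(1+t\sqrt{\alpha_s}),$$

so $t\le4K'$. Jensen's inequality now gives

$$E_s\frac{T^2}{1+|T|}\ge\frac{[T]_1^2}{1+[T]_1}\ge ct^2 .$$

For every real $T$,

$$\sqrt{(1+T)^+}\le1+\frac T2-\frac{T^2}{8(1+|T|)}+|T|\,1_{\{T<-1\}}.$$

For $T\ge-1$ this follows from $1+T/2-\sqrt{1+T}=T^2/\big(2(1+\sqrt{1+T})^2\big)$. For $T<-1$ the right side is positive.

Take expectations and use $-ct^2+t\sqrt{\alpha_s}\le C\alpha_s$. We obtain

$$E_s\sqrt{Q_{s+1}^+}\le(1+C\alpha_s)\sqrt{Q_s}-\frac{m_s}{2\sqrt{Q_s}}.$$

On our event this holds for all large $s$, and (F1) gives both assertions. ∎

**Lemma 3.** *Almost surely on $\Omega_0$,*

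$$\sum_s\big(v_s^p+E_su_s^p\big)<\infty. \tag{3.13}$$

**Proof.** In steps 1 and 2 we take $\ell=1$.

1. *If $\liminf U_s=0$, then (3.13) holds.*

Choose $\eta\in(0,1]$ with $\eta^{1/\lambda}\le\varepsilon_1$, and put $z_s=\min(U_s,\eta)$. On $D_s$ we have $r_s\le w_s\le U_s^{1/\lambda}$, so Lemma 1 gives

$$E_sz_{s+1}\le z_s-(v_s^p+E_su_s^p)\,1_{\{U_s<\eta\}} .$$

By (F1), $z_s$ converges and the subtracted terms are summable. If $\liminf U_s=0$, the limit is zero and the indicator is eventually 1.

2. For $\varepsilon\le1$, call $s$ an *$\varepsilon$-index* if $D_s$ occurs, $w_s\le\varepsilon$ and, in the case of Theorem 1, $\rho_{s-1}\le1$. *If there are infinitely many $\varepsilon$-indices for every $\varepsilon$, then $\liminf U_s=0$.*

At such an index $[Y_s]_p\le C(1+[Y_s]_1)$. In Theorem 1 this follows from (3.3), and in Theorem 2 from $[Y_s]_p\le\sigma C_1$. Since $Y_s-1$ has conditional mean $-1$,

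$$[Y_s-1]_p\le C[Y_s-1]_1\le2C\,E_s(Y_s-1)^-\le2C\,[Y_s-1]_p\,P_s(Y_s<1)^{1-1/p}.$$

Hence $P_s(Y_s<1)\ge c$. By Markov's inequality, for a sufficiently large $C$ the event

$$\{Y_s<1,\ \ \|\xi^s\|\le CG_sS_s\}$$

has conditional probability at least $c/2$.

On this event $\rho_se^{F(x^s)}\le e\varepsilon$ by (3.5). The quantity $\beta\|\Delta_s\|$ is bounded in both theorems, so $w_{s+1}\le C\varepsilon$. Also, by (3.1) and (3.6),

$$S_s\|\Delta_s\|\le C\varepsilon e^{-F(x^s)}G_sS_s^2\le C\varepsilon,$$

and so $v_{s+1}\le C\varepsilon$. Therefore $U_{s+1}\le C\varepsilon^\lambda$, with $C$ independent of $\varepsilon$. Now apply (F2) for $\varepsilon=1,\frac12,\frac13,\dots$

3. *The case of Theorem 1.*

Put $W_s=\rho_se^{F(x^s)}$. Then $\rho_s\le W_s$ and $w_{s+1}\le W_s$. If $\inf W_s=0$, steps 1 and 2 apply. It remains to treat the event $\{\inf W_s>0\}$.

Let $Q_1=\ln W_0$ and $Q_{s+1}=Q_s+\chi_s$, where $\chi_s=Y_s-\delta\rho_{s-1}$. By (3.5) and induction, $\ln W_s\le Q_{s+1}$. We have $[\chi_s]_1\ge\delta\rho_{s-1}$, and hence $[Y_s]_1\le2[\chi_s]_1$. Thus (3.3) implies $[\chi_s]_2\le C[\chi_s]_1$.

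By Lemma 2, on our event $\sup W_s<\infty$ and $\sum\rho_s<\infty$. Consequently

$$\sum e^{-F(x^s)}<\infty,\qquad\sup w_s<\infty,\qquad r_s\to0 .$$

By (3.2) and (3.6),

$$\sum E_s\big(e^{-F(x^s)}S_s\|\zeta^s\|\big)^2\le C\sum e^{-F(x^s)}<\infty .$$

Using (F1) for the noise term and (3.1), (3.6) for the subgradient term, we get

$$S_s\|\Delta_s\|\le W_se^{-F(x^s)}S_s(G_s+\|\zeta^s\|)\to0 .$$

Hence $v_s\to0$. So for some $\ell\in\{1,\frac12,\frac13,\dots\}$, the conditions in (3.8) hold for all large $s$. Applying (F1) to $\min(U_s,1)$ for each of these countably many $\ell$ proves (3.13).

4. *The case of Theorem 2.*

By steps 1 and 2, it is enough to show that $\liminf w_s=0$. On $D_s$, both $r_s$ and $w_s$ lie between constant multiples of $\rho_{s-1}e^{-\delta\rho_{s-1}}$. Hence

$$cw_s\le r_s\le w_s\le C,\qquad w_{s+1}\le C\rho_s .$$

Fix $\varepsilon>0$ and put $T_s=Y_s+r_s(\beta\|\xi^s\|-\delta+\gamma)$. On $D_s\cap\{w_s\ge\varepsilon\}$ we have $E_sT_s\le-\gamma r_s\le-c\varepsilon$ and $[T_s]_p\le C$. By Hölder's inequality, $P_s(T_s<0)\ge c_\varepsilon>0$ there.

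If $T_s<0$, then

$$Y_s+\rho_s(\beta\|\xi^s\|-\delta+\gamma)=e^{Y_s}T_s+Y_s(1-e^{Y_s})\le0 .$$

On $D_s\cap\{T_s<0\}$, inequality (3.5) therefore gives

$$\ln w_{s+1}\le\ln w_s-\gamma\rho_s\le\ln w_s-cw_{s+1}. \tag{3.14}$$

The events $\{T_s<0\}\cup\{w_s<\varepsilon\}\cup D_s^c$ have conditional probability at least $c_\varepsilon$. So a.s. they occur in arbitrarily long runs, arbitrarily late.

Suppose that $\Omega_0$ occurs and $w_s\ge\varepsilon$ for all large $s$. By (3.14), a late run of length $N$ lowers $\ln w_s$ by at least $Nc\varepsilon$. For large $N$ this contradicts $\varepsilon\le w_s\le C$. ∎

**Proof of Theorems 1 and 2.**

1. By (3.13) and (F1), $\sum(|Y_s|^p+u_s^p)<\infty$. Hence $\rho_s/r_s\to1$, $\rho_s\to0$ and $\Delta_s\to0$.

Let $y^s\in X$ be any uniformly bounded sequence with $y^s$ being $B_s$-measurable. Then

$$\|x^{s+1}-y^s\|^2\le\|x^s-y^s\|^2-2r_s\langle g^s+b^s,x^s-y^s\rangle+\tau_s, \tag{3.15}$$

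where

$$\tau_s=-2r_s\langle\zeta^s,x^s-y^s\rangle-2(\rho_s-r_s)\langle\xi^s,x^s-y^s\rangle+\rho_s^2\|\xi^s\|^2 .$$

The first term of $\tau_s$ is a martingale difference. Its conditional $p$-th moment is at most $CE_su_s^p$, because $[\zeta^s]_p\le2[\xi^s]_p$ and $\|x^s-y^s\|\le CS_s$. The other two terms are eventually bounded in modulus by $C(|Y_s|u_s+u_s^2)$, which is summable. By (F3), $\sum\tau_s$ converges.

2. Suppose $b^s=0$, and take $y^s=y\in X^*$. Since $\langle g^s,x^s-y\rangle\ge F(x^s)\ge0$, inequality (3.15) shows that

$$\|x^s-y\|\ \text{ converges},\qquad\sum r_sF(x^s)<\infty. \tag{3.16}$$

This holds simultaneously for a countable dense subset of $X^*$, and hence for all $y\in X^*$.

3. In both theorems $x^s$ is now known to be bounded. So $E_s\|\xi^s\|$ is bounded along the trajectory.

We adapt an argument from [1]. If $\sum r_s<\infty$, then (F1) gives $\sum r_s\|\xi^s\|<\infty$, and so $\sum\|\Delta_s\|<\infty$. A second use of (F1) gives $\sum\|\xi^s\|\|\Delta_{s-1}\|<\infty$. By (1.3), $\ln\rho_s$ then has a finite limit, which contradicts $\rho_s\to0$. Therefore $\sum r_s=\sum\rho_s=\infty$.

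When $b^s=0$, it follows from (3.16) that $\liminf F(x^s)=0$. Some accumulation point $y$ therefore lies in $X^*$, and (3.16) gives $x^s\to y$. This proves Theorem 1 and the last assertion of Theorem 2.

4. It remains to prove (3.4), and we may assume $C_1>0$. Following Davis and Drusvyatskiy [16], we use the Moreau envelope as a Lyapunov function. For $\mu>0$ let

$$F_\mu(x)=\min_{y\in X}\Big\{F(y)+\frac{\|y-x\|^2}{2\mu}\Big\}.$$

Let $y^s$ be the minimizer for $x=x^s$, and put $f_s=F_\mu(x^s)$ and $h^s=(x^s-y^s)/\mu$. Optimality gives $F(y)\ge F(y^s)+\langle h^s,y-y^s\rangle$ for $y\in X$. The choices $y=x^s$ and $y=0$ yield

$$\langle g^s,x^s-y^s\rangle\ge F(x^s)-F(y^s)\ge\mu\|h^s\|^2,\qquad f_s\le\langle h^s,x^s\rangle\le C_1\|h^s\| .$$

By (3.15),

$$f_{s+1}\le f_s-r_s\|h^s\|\big(\|h^s\|-\|b^s\|\big)+\frac{\tau_s}{2\mu}.$$

Fix a trajectory and a number $H>\bar bC_1$. For large $s$, whenever $f_s>H$, the subtracted term is at least a fixed positive multiple of $r_s$. Since $\sum r_s=\infty$, we have $f_t\le H$ infinitely often. For large $s$, let $t$ be the last such index before $s$. Then

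$$f_s\le H+|f_{t+1}-f_t|+\frac1{2\mu}\Big|\sum_{j=t+1}^{s-1}\tau_j\Big| .$$

Both error terms tend to zero, because $\Delta_t\to0$ and $\sum\tau_j$ converges. Hence $\limsup f_s\le\bar bC_1$.

Since $F$ is Lipschitz on $X$, the functions $F_\mu$ converge to $F$ uniformly on $X$ as $\mu=1/j\to0$. This gives the second inequality in (3.4). The first follows from convexity and $\sum\rho_s=\infty$. ∎

## 4 Remarks on Implementation

**Sampling schemes.** Condition (3.3) holds whenever the quasigradients are uniformly bounded. It also holds whenever

$$\zeta^s=\Sigma_s\eta^s, \tag{4.1}$$

where $\Sigma_s$ is any $B_s$-measurable matrix, and $\eta^s$ is independent of $B_s$ with a fixed centered square-integrable law on $R^N$.

Indeed, the $L^1$ and $L^2$ norms of $\langle\eta^s,y\rangle$ are seminorms in $y\in R^N$ with the same kernel, so they are equivalent. Taking $y=\Sigma_s^{T}d^{s-1}$ gives (3.3). In particular, (4.1) covers additive i.i.d. noise with finite variance.

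**Proof of the Corollary.** In case (1), let $\eta^s$ be the centered vector of coefficients. In case (2), let it be the centered vector of scenario indicators. Then (4.1) holds, and both $\Sigma_s$ and $g^s$ are bounded by a polynomial in $\|x^s\|$. The functions $C(1+\|x\|)^k$ are moderate, so (3.2) holds, and (3.1) holds with $\theta=1/2$. ∎

**Choice of the parameters.**

- Under Theorem 1, convergence requires no tuning of $\rho_0$ or $\delta$. The algorithm uses neither $K$ nor $\sigma$.
- If the subgradients are $O(c^{F})$ with $c\ge1$, then (3.1) holds for every base $a>c$. For polynomial growth, every $a>1$ will do.
- Under Theorem 2, it is enough that $\delta$ exceed the product of the limiting bias and the limiting mean quasigradient length.

## 5 Problems on Which the Algorithm Fails

**Theorem 3.** *Let $a>1$ and $\delta>0$ be arbitrary.*

*(1) Theorem 1 is false for $\theta=1$, even with exact subgradients in $R^3$. If $F$ is required to be finite on all of $R^3$, it is still false for every $\theta>1$.*

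*(2) In Theorem 2, the condition $\bar b\bar m<\delta$ cannot be replaced by $\bar b\bar m\le\delta$, even for the averages.*

*(3) Condition (3.3) cannot be omitted from Theorem 1.*

The following three problems prove the three assertions.

**Problem 1. Critical growth.** We number the iterations from 1 and take any $\rho_1>0$.

Let $e_0,e_1,e_2\in R^2$ be unit vectors with zero sum, with indices read modulo 3. Their convex hull is the triangle $T=\{y:-2\langle e_j,y\rangle\le1\text{ for all }j\}$. Put

$$h_s=s^{-2/3},\qquad\epsilon_s=h_s/6,\qquad z_s=\sum_{j=1}^sh_j,\qquad R_s=\sum_{j=1}^s\epsilon_jh_j,$$

with $z_0=R_0=0$. Then $s^{1/3}\le z_s\le3s^{1/3}$ and $R_s\uparrow R_\infty\le2/3$.

Let $R(z)$ interpolate the points $(z_s,R_s)$ linearly. Its slopes $\epsilon_s$ decrease strictly, so the set

$$X=\{(y,z):z\ge0,\ y\in R(z)T\}$$

is closed and convex. Define

$$x^s=(R_se_s,z_s),\qquad l_s(y,z)=-2\langle e_{s+1},y\rangle-R_s-\epsilon_s(z-z_s).$$

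On $X$ we have $l_s\le0$, with equality possible only when $z_{s-1}\le z\le z_s$. Moreover, $l_s(x^{s-1})=l_s(x^s)=0$.

Define $\rho_{s+1}=\rho_sa^{-h_{s+1}-\delta\rho_s}$. Then $\rho_s\le Ca^{-z_s}$, so $\sum\rho_s<\infty$, and therefore also $\rho_s\ge ca^{-z_s}$. Put

$$L_s=\frac{h_{s+1}+\rho_s+\epsilon_{s+1}(R_{s+1}+R_s/2)}{\epsilon_s+2\epsilon_{s+1}}. \tag{5.1}$$

This sequence is bounded, and $L_s\ge h_{s+1}/(3\epsilon_s)\ge1$. In particular,

$$2L_s\ge R_s+R_{s+1}. \tag{5.2}$$

The objective is

$$F(y,z)=z+\sum_{s\ge1}\frac{L_s}{\rho_s}\max\{l_s(y,z),0\}.$$

Since $\epsilon_sz_s\to0$, the sum is locally finite on the open convex set $\operatorname{int}(R_\infty T)\times R$, which contains $X$. On $X$ we have $F=z$, so $X^*=\{0\}$.

At any point of $X$, at most two of the functions $l_s$ vanish, and their indices satisfy $z_s\le z+1$. Hence every subgradient at that point has norm at most $Ca^z=Ca^F$.

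Let the oracle return

$$\xi^s=(0,1)+\frac{L_s}{\rho_s}(-2e_{s+1},-\epsilon_s)\in\partial F(x^s).$$

Since $l_{s+1}$ vanishes at both $x^s$ and $x^{s+1}$, we have $\langle\xi^{s+1},x^s-x^{s+1}\rangle=-h_{s+1}$. So (1.3) holds.

To check (1.2), note that (5.1) gives

$$x^s-\rho_s\xi^s-x^{s+1}=(w,-k\epsilon_{s+1}),$$

where $w=R_se_s+(2L_s-R_{s+1})e_{s+1}$ and $k=\langle w,e_{s+1}\rangle$. By (5.2), $k=\max_{y\in T}\langle w,y\rangle\ge0$. For $(y,z)\in X$ it follows that

$$\langle w,y\rangle-k\epsilon_{s+1}z\le k\big(R(z)-\epsilon_{s+1}z\big)\le k(R_{s+1}-\epsilon_{s+1}z_{s+1}),$$

with equality at $x^{s+1}$. Thus $x^{s+1}=\pi_X(x^s-\rho_s\xi^s)$. The algorithm generates the points $x^s$, and $F(x^s)=z_s\to\infty$.

For the second assertion of (1), repeat the construction with $h_s=1$, $R_s=\sqrt s/2$ and $\epsilon_s=R_s-R_{s-1}$. Then $2L_s\ge2/(3\epsilon_s)\ge\frac43\sqrt s$, so (5.2) still holds, and $L_s=O(\sqrt s)$. Now $R_s-\epsilon_sz_s\to\infty$, so $F$ is finite on all of $R^3$. Its subgradients on $X$ are $O(\sqrt{1+F}\,a^F)$, and the iterates again diverge.

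**Problem 2. Critical bias.** Let $P$ be a regular pentagon inscribed in the unit circle, with vertices $y^s$ in cyclic order. Let $t_s$ be the unit direction from $y^{s-1}$ to $y^s$, and let $n_s$ be the outer unit normal of that side. Put $\varphi=2\pi/5$, $M=(\delta/\cos\varphi)^{1/2}$ and

$$X=P\times[0,1],\qquad F(y,z)=M\sin\varphi\,\max\Big\{\max_j\langle n_j,y\rangle,\ z\cos\frac\varphi2\Big\}.$$

Then $F^*=0$ and $C_1\le\sqrt5$. At $x^s=(y^s,1)$ take

$$g^s=(M\sin\varphi\;n_s,\,0),\qquad b^s=(-M\cos\varphi\;t_s,\,0),\qquad\zeta^s=0 .$$

Since $t_{s+1}=\cos\varphi\,t_s-\sin\varphi\,n_s$, we have $\xi^s=(-Mt_{s+1},0)$ and $\langle\xi^{s+1},\xi^s\rangle=\delta$. If $M\rho_0$ equals the side length of $P$, the stepsize stays constant and the algorithm cycles through the points $x^s$.

Here $\bar b=M\cos\varphi$ and $\bar m=M$, so $\bar b\bar m=\delta$. The function $F$ is constant on $P\times\{1\}$, and

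$$F(\bar x^s)=F(x^s)=M\sin\varphi\cos\frac\varphi2>0.76M>\sqrt5\,M\cos\varphi\ge\bar bC_1 .$$

This proves (2). When $M>\sqrt5$, the example also satisfies (1.4) with $C_1$ in place of $C_2$. This justifies the correction made in the Introduction.

**Problem 3. Skewed noise.** Let $X=R$, $F(x)=|x|$ and $x^0=2$. At a point $x\ge2$ let

$$\xi=\begin{cases}-\sqrt\delta&\text{with probability }1-x^{-2},\\[2pt] -\sqrt\delta+(1+\sqrt\delta)x^2&\text{with probability }x^{-2}.\end{cases}$$

Elsewhere use an exact subgradient. The oracle is unbiased, and its variance is at most $(1+\sqrt\delta)^2x^2$. So (3.1) and (3.2) hold.

As long as the first value is drawn, $\rho_s=\rho_0$ and $x^s=2+s\rho_0\sqrt\delta$. This continues forever with probability

$$\prod_{s\ge0}\Big(1-(2+s\rho_0\sqrt\delta)^{-2}\Big)>0 .$$

This proves (3) and completes the proof of Theorem 3. ∎
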